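# Superlinear iteration lower bounds for balanced path-following algorithms for $P_*(\kappa)$-horizontal linear complementarity problems with small circuit imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small-update kernel methods solve $P_*(\kappa)$-horizontal linear complementarity problems in $O((1+2\kappa)\sqrt n\log\frac n\epsilon)$ iterations. In linear optimization, the dependence on $\epsilon$ can be traded for a dependence on the circuit imbalance $\chi$ of the constraint matrix. We prove limits on this kind of improvement. They apply to every feasible method, with any search directions, that keeps the largest complementarity product within a constant factor of the geometric mean of the products along its steps, and multiplies no variable by more than a constant in one step. Closing the triangular test problem of Bouafia and Yassine into a cycle, with a new right-hand side, gives a linear optimization problem with $\chi\le2$ on which these methods need $\Omega(n^{3/2})$ iterations. A second family needs $\Omega(\sqrt{1+\kappa}\,n^{3/2}\log\chi)$ iterations, for $1+4\kappa\le 2^{n/5}$ and $\chi$ ranging from polynomial in $(1+\kappa)n$ to doubly exponential in $n$. As a consequence, path following in the $\ell_2$-neighborhood, layered least squares steps included, needs $\Omega(n^{3/2})$ iterations on a minimum cost flow problem with $4n$ arcs.

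**Mathematics Subject Classification.** 90C05, 90C33, 90C51, 90C60.

**Keywords.** Horizontal linear complementarity problem, kernel function, interior point methods, circuit imbalance, lower bound.

## 1. Introduction

Given $M,N\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $x,y\in\mathbb R^n$ with

$$-Mx+Ny=q,\qquad (x,y)\ge0,\qquad xy=0. \tag{1}$$

Let $W$ be the kernel of $[-M\ \ N]$. The problem is of class $P_*(\kappa)$, in the sense of Kojima *et al.* [8], if every $(\Delta x,\Delta y)\in W$ satisfies

$$(1+4\kappa)\sum_{\Delta x_i\Delta y_i>0}\Delta x_i\Delta y_i+\sum_{\Delta x_i\Delta y_i<0}\Delta x_i\Delta y_i\ge0 .$$

A nonzero vector of $W$ with minimal support is called *elementary*. The *circuit imbalance* $\chi(M,N)$ is the largest ratio between the absolute values of two nonzero entries of an elementary vector.

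Working with the eligible kernel functions of Bai *et al.* [3], Bouafia and Yassine [4] analyzed an interior point method (IPM) based on a multi parametric kernel. They obtained $O((1+2\kappa)\sqrt n\log\frac n\epsilon)$ iterations for small updates, and a further factor $\log n$ for large updates. Their experiments use the triangular matrix of Murty [12]. In 2026, Ma *et al.* [9] showed that $O(n^{9/8}\sqrt{1+\kappa})$ iterations also suffice to halve the gap $x^Ty$.

In linear optimization (LO), the accuracy can be removed from such bounds. Vavasis and Ye [15] used layered least squares steps to reach an exact solution in $O(n^{3.5}\log(n+\chi))$ iterations. Dadush *et al.* [5] improved this to $O(n^{2.5}\log n\,\log(n+\chi))$. Here we have expressed both bounds through the circuit imbalance, which is equivalent to the condition number of [15] up to a factor $O(n)$; see [5].

In the other direction, Todd and Ye [14] proved that a class of long-step methods can need $\Omega(n^{1/3})$ iterations. Deza *et al.* [6] and Mut and Terlaky [13] approached $\sqrt n$ with redundant Klee–Minty cubes. Allamigeon *et al.* [1] proved an exponential lower bound, using coefficients of doubly exponential size. Mizuno *et al.* [10] constructed problems with quadratically many of the crossover events counted in [15], which does not in itself bound the iterations from below. We know of no earlier superlinear lower bound for LO problems of polynomially bounded circuit imbalance.

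We prove such bounds for the *regular paths* of Definition 1, which have balanced complementarity products and bounded growth per step. The first bound is

$$\Omega(n^{3/2})\ \text{ iterations, with }\kappa=0\text{ and }\chi(M,N)\le2 .$$

The second, for $1+4\kappa\le2^{n/5}$ and $((1+4\kappa)n)^{100}\le\chi\le2^{2^{n/12}}$, is

$$\Omega\big(\sqrt{1+\kappa}\;n^{3/2}\log\chi\big)\ \text{ iterations, with }\chi(M,N)\le\chi .$$

For $\kappa=0$ the examples are LO problems, and these counts have the order of the small-update bound of [4]. They apply to the algorithm of [4] with any kernel parameters, under the step restrictions of Lemma 3. They also apply to the methods of [2, 5, 11], which need $\Omega(n^{3/2})$ iterations even for a totally unimodular matrix.

Several ingredients have precedents. Repeated folding underlies the examples of Klee and Minty [7], Murty [12] and Zadeh [17]. Steering the central path with many additional constraints is the idea of [6]. Our homogenization is the one used in self-dual embeddings [16], and recursive doubling of the turns of a central path appears in [1].

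Section 2 describes the algorithms covered. Sections 3 and 4 construct the two families, and Section 5 derives the lower bounds. Section 6 treats LO and network flows, and Section 7 concludes.

Products and inequalities of vectors are componentwise, and $e$ is the all-ones vector. A point $z=(x,y)$ is *feasible* if it meets the first two conditions of (1). Its *products* are $w_i=x_iy_i$, and their sum is its *gap*. The interior-point condition (IPC) says that a positive feasible point exists. The $\mu$-center is the feasible point with $w=\mu e$.

## 2. The generic algorithm and regular paths

**Definition 1.** Let $K\ge1$. A feasible point is *$K$-balanced* if

$$\max_iw_i\le K\Big(\prod_{i=1}^nw_i\Big)^{1/n}.$$

A polygonal path with vertices $z^0,\dots,z^T$ is *$K$-regular* if all its points are $K$-balanced and $z^{k+1}\le Kz^k$ for all $k$.

The directions are arbitrary, and variables may decrease by any factor in one step. The last vertex may be an exact solution. A balanced point with positive gap is positive.

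**Lemma 1.** *Subdividing segments and passing to subpaths preserve $K$-regularity. If a point is $K$-balanced and $|I|\ge n/4$, then*

$$n\max_iw_i\le\Gamma\sum_{i\in I}w_i,\qquad\text{where }\ \Gamma=4K^4. \tag{2}$$

*Proof.* Each variable is monotone along a segment, which gives the first claim. For the second, let $\bar w=\max_iw_i>0$. Then $\prod_{i\in I}(w_i/\bar w)\ge\prod_{i=1}^n(w_i/\bar w)\ge K^{-n}$. The arithmetic–geometric mean inequality gives $\sum_{i\in I}w_i\ge|I|K^{-4}\bar w$. □

**Lemma 2.** *Let $\kappa=0$. Suppose that $\max_iw_i\le L\min_iw_i$ at all points of a feasible polygonal path. Suppose also that the gaps at its vertices are nonincreasing, and positive except possibly the last. Then the path is $4L^2$-regular.*

*Proof.* Balance is immediate. Consider a segment from $(x,y)$ to $(x',y')$. Since $\kappa=0$, the gap is convex along it, so the gap at the midpoint is at most $x^Ty$. The $i$th product at the midpoint is at least $x_i'y_i/4$. Hence $x_i'y_i\le4L\,x^Ty/n\le4L^2x_iy_i$. The same argument applies to $y_i'$. □

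The algorithm of [4] uses $v=\sqrt{xy/\mu}$ and $\Psi_M(v)=\sum_i\psi_M(v_i)$, where

$$\psi_M(t)=2t^2-2-2\log t+\frac1a\Big(\sum_{j=1}^mt^{-p_j}+t^{-a}-m-1\Big),\qquad p_j>0,\quad a=\sum_{j=1}^mp_j .$$

Each outer iteration multiplies $\mu$ by $1-\theta$. Then, while $\Psi_M(v)>\tau$, the algorithm takes a step of size $\alpha>0$ along the direction in $W$ determined by

$$y\Delta x+x\Delta y=-\mu v\nabla\Psi_M(v). \tag{3}$$

**Lemma 3.** *Let $\kappa=0$ and start this algorithm at a center. Suppose that every inner step has $z^+\le Kz$ and $\alpha\le1/(8L+8)$, and that $\Psi_M(v)\le Ln$ before and after it. Then its path is $K'$-regular, where $K'$ depends only on $K$ and $L$.*

*Proof.* The function $\psi_M(t)-(t^2-1-2\log t)$ is convex and vanishes with its derivative at $1$, so it is nonnegative. Let $A$ and $B$ be the arithmetic and geometric means of the $v_i^2$. Then $A-1-\log B\le L$. Since $\log B\le A/2$, at both ends of every step we have

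$$C_1:=\exp(-L-1)\le B\le A\le 2L+2=:C_2 .$$

Moreover, $t\psi_M'(t)\le4t^2-2$ for $t>0$, and $t\psi'_M(t)\ge4t^2-4$ for $t\ge1$. By (3) and $\Delta x^T\Delta y\ge0$, the gap $g$ therefore satisfies

$$g^+\ge(1-4\alpha)g+2\alpha n\mu\ge(1-4\alpha+2\alpha/C_2)\,g .$$

Equation (3) also gives

$$x_i^+/x_i+y_i^+/y_i=2-\alpha\psi_M'(v_i)/v_i. \tag{4}$$

If $v_i^2\ge4C_2$, then (4) and $\alpha\le1/(4C_2)$ yield

$$w_i^+/w_i\le\big(1-2\alpha+\alpha/(2C_2)\big)^2\le1-4\alpha+2\alpha/C_2 ,$$

so $w_i/g$ does not increase. Otherwise $w_i^+\le4K^2C_2\mu$, while $g^+\ge C_1n\mu$. By induction, $nw_i/g\le C_3:=4K^2C_2/C_1$ at all iterates.

Along a step, all products are thus at most $K^2C_2C_3\mu$. Their geometric mean is at least $C_1\mu$, because $\sum_i(\log x_i+\log y_i)$ is concave. □

**Remark 1.** By [4, Lemma 5], the hypothesis on $\Psi_M$ holds with a constant $L$ if $\theta$ is bounded away from $1$, $\tau=O(n)$, and inner steps do not increase $\Psi_M$. By (4), the growth condition holds for every feasible step with $-\alpha\psi_M'(v_i)/v_i\le K-2$ for all $i$. The default step of [4] satisfies this with $K=3$, by (23) and (31) of that paper.

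## 3. The cyclic test problem and its properties

### 3.1. Definition of the problem

The test problem of [4] has the equations $y_i=x_i+2\sum_{j>i}x_j-1$. Reverse the indices and subtract consecutive equations. This gives the chain

$$y_k-x_k=s_{k-1}-c_k,\qquad s_k:=x_k+y_k, \tag{5}$$

with $c=(1,0,\dots,0)$ and with no term $s_{k-1}$ in the first equation.

We close this chain into a cycle and change $c$. For integers $\ell,f\ge2$, the problem $\mathcal C(\ell,f)$ consists of (5) for $k=1-\ell,\dots,f$, where

$$s_{-\ell}=s_f,\qquad c_k=0\quad(k\le0),\qquad c_k=2^{-k}\quad(1\le k\le f).$$

We write

$$\xi=s_0,\qquad P=\sum_{k\le0}w_k,\qquad g=\sum_kw_k .$$

Squaring (5) gives $s_k^2=(s_{k-1}-c_k)^2+4w_k$. Summing over $k\le0$, and then over all $k$, we obtain

$$\xi^2=s_f^2+4P,\qquad 4g=\sum_{k=1}^fc_k(2s_{k-1}-c_k). \tag{6}$$

In particular, the gap is affine on the feasible set, so minimizing it is an LO problem.

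**Lemma 4.** *The problem $\mathcal C(\ell,f)$ is $P_*(0)$, satisfies the IPC, and has circuit imbalance at most $2$.*

*Proof.* The vectors of $W$ are given by $2\Delta x_k=\sigma_k-\sigma_{k-1}$ and $2\Delta y_k=\sigma_k+\sigma_{k-1}$, with $\sigma$ arbitrary. Hence $4\Delta x^T\Delta y=\sum_k(\sigma_k^2-\sigma_{k-1}^2)=0$.

Replacing $\sigma$ by its vector of signs preserves every zero of $(\Delta x,\Delta y)$. An elementary vector is therefore a multiple of one with entries in $\{0,\pm\frac12,\pm1\}$.

For the IPC, choose $x>0$ with $2\sum x_k=\sum c_k$. Define $s_k=s_{k-1}-c_k+2x_k$ around the cycle, with $s_0$ large, and put $y=s-x$. □

### 3.2. The progress of one step

The indices $k\le0$ force $\xi$ to be large, by (6). We now show that the indices $k\ge1$ allow it to change only slightly.

**Lemma 5.** *Let $2^{-f}\le\omega\le\frac18$, and let $z$ be feasible with $\xi\le1$ and $w_k\le\omega^2$ for $1\le k\le f$. Choose $j\in\{1,\dots,f\}$ with $4\omega\le2^{-j}<8\omega$. Then $s_j\le14\omega$. Moreover, for $K\ge1$, every feasible $z'\le Kz$ satisfies*

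$$|\xi'-\xi|\le20K\omega .$$

*Proof.* For $1\le k\le f$ put $h_k=2\min(x_k,y_k)$. Then

$$s_k=|s_{k-1}-2^{-k}|+h_k,\qquad h_k\le2\omega,\qquad h_ks_k\le4\omega^2 .$$

In terms of $\delta_k=2^{-k}-s_k$, the first relation reads

$$\delta_k=\min(s_{k-1},\delta_{k-1})-h_k. \tag{7}$$

For $1\le i<k$ it follows that $\delta_k\le s_i$, that is, $s_i+s_k\ge2^{-k}$.

Consider the $p\ge2$ smallest numbers among $s_1,\dots,s_j$. The two lowest of their indices, say $i<k$, satisfy $k\le j-p+2$. Hence the $p$th smallest number is at least $2^{-k-1}\ge2^{p-j-3}\ge2^{p-1}\omega$. We use $h_k\le2\omega$ for the smallest number and $h_k\le4\omega^2/s_k$ for the others. This gives

$$\sum_{k=1}^jh_k\le2\omega+\sum_{p\ge2}2^{3-p}\omega=6\omega .$$

Since $\delta_0\ge0$ and $s\ge0$, relation (7) implies $\delta_j\ge-6\omega$. Thus $s_j\le14\omega$.

Now let $(\Delta x,\Delta y)=z'-z$, so that $|\Delta x|\le Kx$ and $|\Delta y|\le Ky$. By (5),

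$$\Delta s_{k-1}=\Delta s_k-2\Delta x_k=2\Delta y_k-\Delta s_k .$$

Therefore $|\Delta s_{k-1}|\le|\Delta s_k|+Kh_k$. Summing, we obtain $|\Delta s_0|\le Ks_j+6K\omega\le20K\omega$. □

**Lemma 6.** *If $z$ is feasible and $4^{-f}\le g\le\frac1{64}$, then $2\sqrt P\le\xi\le\min(1,24\sqrt g)$.*

*Proof.* By (6), $\xi\ge2\sqrt P$ and $4g\ge\xi-\frac13$. So $\xi\le1$, and Lemma 5 applies with $\omega=\sqrt g$.

The map $s\mapsto\sqrt{s^2+4w_k}$ is $1$-Lipschitz. Follow the recursion $s_k=\sqrt{(s_{k-1}-c_k)^2+4w_k}$ from index $j$ around the cycle to index $0$, and compare it with the same recursion without the $c_k$. This gives

$$\xi\le\sqrt{s_j^2+4g}+\sum_{k>j}c_k\le14\sqrt g+2\sqrt g+8\sqrt g .\qquad\square$$

**Lemma 7.** *Let $K,\Gamma\ge1$ and $\Lambda\ge(20K\Gamma)^2$. Let $z^0,\dots,z^T$ be feasible for $\mathcal C(\ell,f)$, with gaps $g^0,\dots,g^T$ and with $z^{i+1}\le Kz^i$. Suppose that each of these points satisfies*

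$$\Lambda4^{-f}\le g\le\tfrac1{64},\qquad g\le\Gamma P,\qquad \Lambda w_k\le\Gamma P\quad(1\le k\le f). \tag{8}$$

*Then*

$$T\ge\frac{\sqrt\Lambda}{40K\Gamma}\Big(\big|\log(g^0/g^T)\big|-\log(144\Gamma)\Big).$$

*Proof.* By Lemma 6, each point has $\xi\le1$ and $4/\Gamma\le\xi^2/g\le576$. Lemma 5 applies with $\omega^2=\Gamma g/\Lambda$, so consecutive points satisfy

$$|\xi'-\xi|\le\frac{10K\Gamma}{\sqrt\Lambda}\,\xi\le\frac\xi2 .$$

One step thus changes $\log\xi^2$ by at most $40K\Gamma/\sqrt\Lambda$. The total change is at least $|\log(g^0/g^T)|-\log(144\Gamma)$ in absolute value. □

## 4. Analysis of the nested problem

We next force a path to traverse the difficult range of $\mathcal C(\ell,f)$ many times, in alternating directions.

### 4.1. A switching block

Let $r\ge1$ be an integer, let $\rho\ge2$, and put $b_i=\rho^{2i-2r-1}$ for $0\le i\le2r+1$. An *$(r,\rho)$-block* links quantities $(\beta,\gamma)$ to quantities $(\beta',\gamma')$. It has parameters $u_j,\phi_j$ for $1\le j\le r$, and it consists of the $2r+1$ complementary pairs

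$$\Big(\beta,\ \sum_{j=1}^r\phi_j-\gamma\Big),\qquad\big(u_j,\ b_{2j}\beta'-\phi_j\big),\qquad\big(u_j-\beta+b_{2j-1}\beta',\ \phi_j\big). \tag{9}$$

We define $\gamma'=\sum_j(b_{2j}u_j+b_{2j-1}\phi_j)$. Expanding the products shows that

$$\text{the sum of the products of the pairs (9) is }\ \beta'\gamma'-\beta\gamma. \tag{10}$$

**Lemma 8.** *Suppose that the entries of (9) are nonnegative, that $\beta,\gamma,\beta'>0$, and that $\beta'\gamma'\le\Gamma\beta\gamma$. Let $\gamma'/\beta'=\rho^{4(i-r)}$ for some $i\in\{0,\dots,2r\}$. Then*

$$\frac\gamma\beta\ge\frac{\rho^2}{4\Gamma}\quad\text{if $i$ is odd},\qquad\qquad\frac\gamma\beta\le\frac{9\Gamma}{\rho^2}\quad\text{if $i$ is even}.$$

*Proof.* By homogeneity, assume $\beta'=1$. Then $\gamma'=b_ib_{i+1}$ and $\beta\gamma\ge b_ib_{i+1}/\Gamma$.

If $i=2j-1$, then $\beta\le b_i+u_j\le b_i+\gamma'/b_{i+1}=2b_i$. The claim follows from $\gamma/\beta=\beta\gamma/\beta^2$.

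If $i=2j$, then

$$\gamma\le\sum_{l\le j}b_{2l}+\sum_{l>j}\phi_l\le2b_i+\gamma'/b_{i+1}=3b_i .$$

The claim follows from $\gamma/\beta=\gamma^2/(\beta\gamma)$. □

### 4.2. The problem and its circuit imbalance

Let $n$ be large, let $\lambda=1+4\kappa\le2^{n/5}$, and let $D$ be an integer with $1\le D\le n/12$. Put

$$\Lambda=\lambda n,\qquad f=\lceil\log_2\Lambda\rceil,\qquad r=\lfloor n/8\rfloor,\qquad \ell=n-f-3(D-1)-(2r+1).$$

Then $\ell\ge n/4$. Define

$$\rho_i=2^{f(2^i-1)},\qquad r_1=\dots=r_{D-1}=1,\qquad r_D=r .$$

Note that $\Lambda\le\rho_1<2\Lambda$ and $\rho_{i+1}=\rho_1\rho_i^2$.

The first $\ell+f$ pairs of the problem are those of $\mathcal C(\ell,f)$, with $c$ multiplied by a variable $\beta_1$:

$$2x_k=s_k-s_{k-1}+c_k\beta_1,\qquad 2y_k=s_k+s_{k-1}-c_k\beta_1. \tag{11}$$

As in (6), their products sum to $\beta_1\gamma_1$, where $\gamma_1=\frac14\sum_kc_k(2s_{k-1}-c_k\beta_1)$.

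For $i=1,\dots,D$, *level $i$* is an $(r_i,\rho_i)$-block linking $(\beta_i,\gamma_i)$ to $(\beta_{i+1},\gamma_{i+1})$. We fix $\beta_{D+1}=1$.

There are now $n$ pairs. They depend affinely and injectively on $n$ parameters, namely $s$, the numbers $\beta_1,\dots,\beta_D$, and the $u_j,\phi_j$ of all levels. They therefore range over the solution set of $n$ independent linear equations, as in (1).

Finally, we replace $y_k$ by the variable $y_k/\lambda$ for the $\ell$ cycle indices $k\le0$. This defines the HLCP $\mathcal D(n,\kappa,D)$. The symbols $w$ and $P$ keep their meaning from before this scaling, and $G$ denotes the unscaled gap. The gap of $\mathcal D(n,\kappa,D)$ lies in $[G/\lambda,G]$. By (10), every feasible point satisfies

$$P\le\beta_1\gamma_1\le\beta_2\gamma_2\le\dots\le\beta_{D+1}\gamma_{D+1}=G. \tag{12}$$

In particular, $G=\gamma_{D+1}$ is affine.

**Lemma 9.** *The problem $\mathcal D(n,\kappa,D)$ is $P_*(\kappa)$ and satisfies the IPC.*

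*Proof.* The vectors of $W$ are obtained by setting $\beta_{D+1}=0$. By (10), their unscaled products sum to zero. Scaling divides each product by $1$ or by $1+4\kappa$, which gives the $P_*(\kappa)$ inequality.

For the IPC, start from a positive feasible point of $\mathcal C(\ell,f)$ and $\beta_1=1$. At level $i$, choose $u_j>\beta_i$ and $\phi_j>\gamma_i$, and then take $\beta_{i+1}$ large. At the end, divide all parameters by $\beta_{D+1}$. □

The constants $b_i$ of level $D$ occur only in the right-hand side. This is why the exponent in the next bound does not depend on $r$.

**Lemma 10.** *The circuit imbalance of $\mathcal D(n,\kappa,D)$ is at most $\rho_D^{80}$.*

*Proof.* We first work without the scaling. On $W$, each coordinate is a linear form in the parameters. Call the forms (11) and the forms $u_j,\ u_j-\beta_D,\ \pm\phi_j$ of level $D$ *plain*. The other $6D-4$ forms, at most six per level, are *special*.

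A special form of level $i$ has coefficients in $(4\rho_i^2)^{-1}\mathbb Z$, and their absolute values sum to at most $3\rho_i$. The plain forms satisfy the same bounds with $i=1$.

Fix an elementary vector. The forms that vanish on it define a line in the parameter space. Let $V$ be the subspace defined by the plain forms among them. Then $\dim V\le6D$.

*A basis of $V$.* When $\beta_1=0$, each equation of $V$ says that a parameter is zero or that two parameters agree up to sign. Hence $V\cap\{\beta_1=0\}$ has a basis of $\{0,\pm1\}$-vectors with disjoint supports.

Suppose that $V$ also contains a vector with $\beta_1=1$. By subtracting multiples of those basis vectors, make it vanish at one position of each support. Its parameters other than $s$ are then $0$ or $1$.

View the equations $s_k\pm s_{k-1}=\pm c_k$ of $V$ as edges of a graph. Each component either has a vertex with $s_k=0$, or has a cycle whose equations express some $2s_k$ as a signed sum of their right-hand sides. The absolute values of all the right-hand sides sum to less than $2$. Propagating along paths gives $s_k\in(2\rho_1)^{-1}\mathbb Z$ and $|s_k|\le3$ for every $k$.

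Thus $V$ has an integer basis with entries of absolute value at most $6\rho_1$.

*The special equations.* Express a special form of level $i$ in this basis and multiply it by $4\rho_i^2$. The result is an integer row of $\ell_1$-norm at most

$$6D\cdot4\rho_i^2\cdot3\rho_i\cdot6\rho_1\le\rho_i^6 .$$

By Cramer's rule and Hadamard's inequality, our line is spanned by an integer combination of the basis with coefficients of absolute value at most $(\rho_1\cdots\rho_D)^{36}\le\rho_D^{72}$. The parameters of this combination are integers of absolute value at most $36D\rho_1\rho_D^{72}\le\rho_D^{75}$.

Its nonzero coordinates therefore have absolute values between $1/(4\rho_D^2)$ and $3\rho_D^{76}$. After the scaling, their ratios are at most $12\lambda\rho_D^{78}\le\rho_D^{80}$. □

## 5. Lower bounds on the complexity

A *crossing* of a compact interval by a continuous function on a path is a subpath on which the function goes from one endpoint to the other without leaving the interval.

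### 5.1. Circuit imbalance at most two

**Theorem 1.** *Let $K\ge1$, $n\ge(80K^5)^2$, $2\le f\le n/2$ and $n4^{-f}\le\epsilon<\frac1{64}$. Every $K$-regular path of $\mathcal C(n-f,f)$ from gap at least $\frac1{64}$ to gap at most $\epsilon$ has at least*

$$\frac{\sqrt n}{160K^5}\,\log\frac1{36864K^4\epsilon}$$

*segments. In particular, for fixed $K$ and $f=\lfloor n/2\rfloor$, such a path needs $\Omega(n^{3/2})$ segments to reach a solution.*

*Proof.* Pass to a crossing of $[\epsilon,\frac1{64}]$ by the gap. By Lemma 1 with $I=\{k\le0\}$, its vertices satisfy (8) with $\Lambda=n$ and $\Gamma=4K^4$. Lemma 7 gives the bound. For the last statement, take $\epsilon=n4^{-f}$. □

### 5.2. Total iteration bound for larger imbalance

**Theorem 2.** *For every $K\ge1$ there are $c_K>0$ and $n_K$ with the following property. Let $n\ge n_K$, $\kappa\ge0$ and*

$$1+4\kappa\le2^{n/5},\qquad\big((1+4\kappa)n\big)^{100}\le\chi\le2^{2^{n/12}} .$$

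*There is a $P_*(\kappa)$-HLCP of dimension $n$ with the IPC and $\chi(M,N)\le\chi$, and there are $g_0>\epsilon>0$ with $\log(g_0/\epsilon)=\Theta(n\log\chi)$, such that every $K$-regular path from gap at least $g_0$ to gap at most $\epsilon$ has at least*

$$c_K\sqrt{1+\kappa}\;n^{3/2}\log\chi$$

*segments. The problem does not depend on $K$. For $\kappa=0$, its gap is affine on the feasible set.*

*Proof.* Let $D$ be the largest integer with $\rho_D^{80}\le\chi$. The assumptions give $1\le D\le n/12$, and maximality gives $\chi<\rho_D^{240}$. We take $\mathcal D(n,\kappa,D)$, with $g_0=\rho_D^{4r}$ and $\epsilon=\rho_D^{-4r}/\lambda$. By Lemmas 9 and 10, only the number $T$ of segments remains to be bounded.

Put $\Gamma=4K^4$. Apply (2) to the scaled products, with $I$ the set of cycle indices $k\le0$. At every point of the path this gives

$$G\le\Gamma P,\qquad\Lambda w_k\le\Gamma P\quad(1\le k\le f). \tag{13}$$

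By (12), also $\beta_{i+1}\gamma_{i+1}\le\Gamma\beta_i\gamma_i$ for all $i$.

*Counting crossings.* Put $t_i=\gamma_i/\beta_i$ and

$$J_1=\big[\Lambda4^{-f},\tfrac1{64}\big],\qquad J_{i+1}=\big[\rho_i^{-4r_i},\rho_i^{4r_i}\big]\quad(1\le i\le D).$$

The path contains a crossing of $J_{D+1}$ by $t_{D+1}=G$. We restrict attention to it, so all variables are positive.

A crossing of $J_{i+1}$ by $t_{i+1}$ visits the $2r_i+1$ values listed in Lemma 8 in increasing or decreasing order. At these points, $t_i$ is alternately at most $9\Gamma/\rho_i^2$ and at least $\rho_i^2/(4\Gamma)$. For $n\ge9\Gamma$, these two numbers enclose $J_i$, because $\rho_1^2=4^f$ and $\rho_i^2=\rho_1^2\rho_{i-1}^4$ for $i\ge2$.

Hence each crossing of $J_{i+1}$ contains $2r_i$ nonoverlapping crossings of $J_i$ by $t_i$. By induction, there are $Q=2^Dr$ nonoverlapping crossings of $J_1$ by $t_1$. Discard the parts of the path before the first and after the last of them.

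*Subdividing the path.* Since $\beta_1^2=\beta_1\gamma_1/t_1$, relations (12) and (13) give

$$\big(\beta_1^{\rm first}/\beta_1^{\rm last}\big)^2\le\Gamma\rho_D^{8r}4^f\le2^{8Qf}.$$

The variable $\beta_1$ grows by at most a factor $K$ on a segment. So the decreases of $\log_2\beta_1$ over all segments total at most $4Qf+T\log_2K$.

Cut each segment into pieces on which $\beta_1$ falls by at most a factor $2$. Cut also at the ends of the $Q$ crossings. The number of pieces is then at most

$$T(1+\log_2K)+6Qf. \tag{14}$$

*The cost of one crossing.* Divide the cycle variables (11) by $\beta_1$. This gives feasible points of $\mathcal C(\ell,f)$ with gap $t_1$. On each piece they grow by at most a factor $2K$. During a crossing of $J_1$ they satisfy (8), by (13). Lemma 7, with $2K$ in place of $K$, shows that for large $n$ each crossing has at least

$$\frac{\sqrt\Lambda}{80K\Gamma}\log\frac{4^f}{9216\,\Gamma\Lambda}\ge\frac{f\sqrt\Lambda}{160K\Gamma}$$

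pieces. Comparing with (14), we obtain

$$T(1+\log_2K)\ge Qf\Big(\frac{\sqrt\Lambda}{160K\Gamma}-6\Big).$$

Finally, $Qf\ge r\log_2\rho_D\ge\lfloor n/8\rfloor(\log_2\chi)/240$ and $\Lambda=(1+4\kappa)n$. □

**Corollary 1.** *Consider the problem of Theorem 2 with $\kappa=0$, or the problem of Theorem 1 with $f=\lfloor n/2\rfloor$, $g_0=1$ and $\epsilon=n4^{-f}$. Start the algorithm of [4] at the center with gap $g_0$, and assume the conditions of Lemma 3 with fixed $K,L$. Then reaching gap $\epsilon$ takes $\Omega(\sqrt n\log(g_0/\epsilon))$ inner iterations, uniformly in $m$ and $p_1,\dots,p_m$.*

*Proof.* Combine Lemma 3 with the two theorems. □

## 6. Examples in linear optimization and network flows

For an LO problem in standard form, let $u$ denote the primal variables and $\tilde u$ the dual slacks. For $0<\eta<1$, the neighborhood $\mathcal N_2(\eta)$ consists of the strictly feasible pairs with

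$$\|u\tilde u/\mu-e\|_2\le\eta ,$$

where $\mu$ is the mean of the products. An *$\mathcal N_2(\eta)$-path* is a polygonal path along which $\mu$ does not increase, whose last point is optimal, and whose other points lie in $\mathcal N_2(\eta)$. The predictor and corrector segments of [2, 5, 11] lie in such a neighborhood.

We need the following standard proximity estimate.

**Lemma 11.** *In $\mathcal N_2(\eta)$, all entries of $u/u(\mu)$ and $\tilde u/\tilde u(\mu)$ lie in $\big[1-\eta,\frac{1+\eta}{1-\eta}\big]$.*

*Proof.* Put $\zeta=u/u(\mu)$ and $\omega=u\tilde u/\mu$. The vectors $u-u(\mu)$ and $\tilde u-\tilde u(\mu)$ are orthogonal. Together with the Cauchy–Schwarz inequality, this gives

$$S:=\sum_i\frac{(\zeta_i-1)^2}{\zeta_i}=\sum_i\frac{(\zeta_i-1)(\omega_i-1)}{\zeta_i}\le\eta\sqrt{S/\zeta_{\min}} .$$

Hence $(\zeta_{\min}-1)^2\le S\zeta_{\min}\le\eta^2$. The dual lower bound follows by symmetry. The upper bounds then follow from $\omega_i\le1+\eta$. □

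**Theorem 3.** *Fix $\eta\in(0,1)$ and let $n$ be large. The following bounds hold for all $\mathcal N_2(\eta)$-paths that start at a sufficiently large $\mu$.*

*(a) For $n^{100}\le\chi\le2^{2^{n/12}}$, there is an LO problem with $2n$ variables and circuit imbalance at most $\chi$ on which these paths have $\Omega(n^{3/2}\log\chi)$ segments.*

*(b) For $n\le U=2^f\le2^{n/2}$, there is an uncapacitated minimum cost flow problem with $2n$ nodes, $4n$ arcs, and integer costs and demands of absolute value at most $U$, on which these paths have $\Omega(\sqrt n\log U)$ segments. For $f=\lfloor n/2\rfloor$, this is $\Omega(n^{3/2})$.*

*Proof.* (a) Minimize the affine gap over the feasible set of the problem in Theorem 2, with $\kappa=0$ and $u=(x,y)$. The primal barrier function is $\sum_i(w_i-\mu\log w_i)$, so $u(\mu)$ is the $\mu$-center of the HLCP.

By Lemma 11, the primal part of an $\mathcal N_2(\eta)$-path is balanced, and its gap is within a constant factor of $n\mu$. Lemma 2, applied to the primal-dual pair, bounds its growth. The primal path is therefore $16(1-\eta)^{-4}$-regular, and Theorem 2 applies.

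(b) For each index $k$ of $\mathcal C(n-f,f)$, take two nodes with potentials $\pi_k^+$ and $\pi_k^-$. Minimize $\sum_kc_k(\pi^+_{k-1}-\pi^-_{k-1})$ subject to

$$\begin{aligned}2x_k^+&:=\pi_k^+-\pi_{k-1}^++c_k\ge0,&\qquad 2x_k^-&:=\pi_{k-1}^--\pi_k^-+c_k\ge0,\\ 2y_k^+&:=\pi_k^+-\pi_{k-1}^--c_k\ge0,&2y_k^-&:=\pi_{k-1}^+-\pi_k^--c_k\ge0 .\end{aligned}$$

Each constraint bounds a difference of two potentials, so this is the dual of an uncapacitated flow problem. Multiplying its costs and demands by $U$ makes them integers and only rescales the paths.

The averages $x=(x^++x^-)/2$ and $y=(y^++y^-)/2$ are feasible for $\mathcal C(n-f,f)$, with $s=(\pi^+-\pi^-)/2$. By (6), the objective equals $4g$ plus a constant. By concavity of the logarithm, the dual barrier function is, up to a constant, at least

$$\sum_k(4w_k-2\mu\log w_k),$$

with equality when $\pi^+=-\pi^-$. Hence at the $\mu$-center both $(x^+,y^+)$ and $(x^-,y^-)$ equal the $(\mu/2)$-center of $\mathcal C(n-f,f)$.

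As in (a), Lemmas 2 and 11 show that the averages form a $16(1-\eta)^{-4}$-regular path, with gap within a constant factor of $n\mu$. Apply Theorem 1 with $\epsilon=n4^{-f}\le1/U$. □

## 7. Concluding remarks

For $\kappa=0$ and the steps covered by Lemma 3, no choice of the kernel parameters improves the order of the small-update bound of [4], and its large-update bound can be improved by at most the factor $\log n$. Adding layered least squares steps does not avoid these examples. For methods that follow the central path in $\mathcal N_2(\eta)$, a bound of the form $O(n^p\log(n+\chi))$ must have $p\ge3/2$, already for network matrices.

The doubly exponential upper limit on $\chi$ in Theorem 3(a) is necessary up to the constant in the exponent, because the method of [2] needs only $O(2^nn^{3/2}\log n)$ iterations for $n$ variables.

The balance condition cannot simply be dropped. For $\kappa=0$, every solution $z^*$ satisfies $z^*\le nz(\mu)$. So the straight segment from a center to a solution splits into $O(\log n)$ pieces with growth factor $2$.

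Our results do not cover unrestricted line searches, or the separate primal and dual step sizes used in the experiments of [4]. The bound of Theorem 3(a) is smaller than the upper bound of [5] by a factor $n\log n$. We also have not determined whether an additional factor $\log n$ can be forced when the circuit imbalance is bounded.
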